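# On the Memory of Real-Ratio Schedules in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyna-style algorithms train on a mixture of real and imaginary data, and the real ratio is often scheduled. We ask when the outcome depends only on the final ratio and not on the path taken to it. Because imaginary data follow the current policy and replayed data do not, the policy shifts the share of real data at every state-action pair. We determine how much model error tabular model-based policy optimization (MBPO) can tolerate under this feedback. Let $\alpha$ be the entropy temperature and $\gamma$ the discount factor. For rollouts of length $k\ge2$, the tolerance is of order $\alpha(1-\gamma)/k$. For one-step rollouts it is of order $\alpha\sqrt{1-\gamma}$, and halving the update step makes it independent of the horizon up to a logarithm. Below these levels every convergent schedule is forgotten. Above them, training can have several limits or none. We also obtain the exact local stability threshold for every discount factor, step size and rollout length.

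## 1 Introduction

Model-based reinforcement learning (MBRL) saves real samples by generating imaginary ones. In Dyna-style methods [14] such as MBPO [7], a fraction $\beta$ of each batch, called the *real ratio*, comes from the replay buffer, and the rest comes from model rollouts. Lai et al. [10] studied how to schedule this ratio. They analyzed fitted value iteration in which every transition is real with probability $\beta$, and both their bound and their learned schedules favor increasing $\beta$ gradually.

A more basic question seems not to have been asked: *do two schedules that end at the same ratio lead to the same policy?* If every state-action pair sees the same mixture, tabular soft Q-iteration is a contraction and the answer is yes. In MBPO, however, $\beta$ is only a batch average. An action that the policy likes is rolled out often, so the model sets its value. An action that the policy avoids is valued mostly from real data. Training can then lock in an action that the model and the environment both reject (Section 6).

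In this work, we determine when this feedback matters. Let $\varepsilon$ bound the model's error in one Bellman target, and let $\eta$ be the step size of the critic. Theorems 4.1 and 4.3 give the following picture, uniformly over the numbers of states and actions.

| Regime | Every convergent schedule is forgotten if | This can fail if |
|---|---|---|
| $k=1,\ \eta=1$ | $\varepsilon/\alpha\le\sqrt{1-\gamma}$ | $\varepsilon/\alpha>4\sqrt{1-\gamma^2}/\gamma$ |
| $k=1,\ \eta\le\frac12$ | $\varepsilon/\alpha\le 1/\big(8\log_2\frac{2}{1-\gamma}\big)$ | $\varepsilon/\alpha>4$ |
| $k\ge2$, any $\eta$ | $\varepsilon/\alpha<2(1-\gamma)/k$ | $\varepsilon/\alpha>\frac{16(1-\gamma)}{\gamma(k-1)}$ |

The usual contraction argument gives only the scale of the last row. It is therefore tight for longer rollouts, but loses almost a full factor of the horizon for damped one-step training. Theorem 4.2 gives exact constants for local stability. Section 5 shows that for one-step rollouts a reward penalty removes the restriction on the size of the error.

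## 2 Related Work

Earlier work on mixing data sources falls into three groups. (i) Some methods adapt the ratio, using uncertainty [9] or a learned controller [10]. (ii) Some analyses interpolate between real and model backups with a constant weight [10, 19], or study actor-critic learning with one buffer per environment [4]. (iii) Others study how model data destabilize [6] or stabilize [16] a critic with function approximation. Barkley and Fridovich-Keil [2] observe critic divergence in MBPO and hypothesize that conflicting real and synthetic transitions make the targets non-stationary. We identify one such mechanism, which needs no function approximation.

The closest theory concerns environments that react to the policy. For performative RL, Mandal et al. [12] prove that retraining converges when the regularization exceeds the sensitivity by a factor $\mathrm{poly}(|\mathcal S|)(1-\gamma)^{-4}$. Mandal [11] removes the sensitivity assumption for a local stability notion over mixtures of policies. Contraction conditions are also known for regularized mean-field games [3, 17]. These papers treat other algorithms and more general feedback, so their bounds are not directly comparable with ours. Our results differ in three respects. (1) The feedback comes from the batch construction in a fixed environment. (2) The iterates themselves converge far beyond the range of the contraction estimate. (3) The conditions come with matching counterexamples, up to one logarithm.

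Two proof ingredients are borrowed. We use the soft form of the performance difference identity [8, 13]. We also telescope a squared value function, as in total-variance arguments [1] and in estimates for quadratic backward stochastic differential equations [15].

## 3 Preliminaries

### 3.1 Reinforcement Learning

Consider a finite MDP $(\mathcal S,\mathcal A,T,r,\gamma)$ with $\gamma\in(0,1)$. For a temperature $\alpha>0$ and a table $Q$, the soft value and the optimal actor of Soft Actor-Critic [5] are
$$V_Q(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha},\qquad \pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\alpha}.$$
We write $(TV)(s,a)=\sum_{s'}T(s'|s,a)V(s')$, and $\|\cdot\|$ is the maximum norm.

### 3.2 Model-Based Policy Optimization

The replay buffer has distribution $\mu(s)b(a|s)>0$, and the learned model is $(\hat T,\hat r)$. Imaginary rollouts of length $k$ start from $\mu$ and follow $\pi_Q$. Their state distribution is
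$$\nu_Q=\frac1k\sum_{j=0}^{k-1}\mu(\hat T^{\pi_Q})^j,$$
where $\hat T^\pi$ is the state transition matrix of $\pi$ in the model. The share of real data at a given pair is therefore
$$w_Q(s,a)=\frac{\beta\mu(s)b(a|s)}{\beta\mu(s)b(a|s)+(1-\beta)\nu_Q(s)\pi_Q(a|s)} .$$
The table minimizing the expected squared critic loss is
$$B_\beta Q=w_Q(r+\gamma TV_Q)+(1-w_Q)(\hat r+\gamma\hat TV_Q).$$
Given a schedule $(\beta_t)$ and a step size $\eta\in(0,1]$, we study
$$Q_{t+1}=(1-\eta)Q_t+\eta B_{\beta_t}Q_t. \tag{1}$$
The case $\eta=1$ is fitted iteration. This idealization uses exact expectations, fresh rollouts and the same step size for all entries.

Define the *model error* and the *mixed kernel* by
$$\Delta_Q=\hat r-r+\gamma(\hat T-T)V_Q,\qquad P_Q=w_QT+(1-w_Q)\hat T.$$
For example, suppose that rewards are known and values are $K_V$-Lipschitz, as in [10]. If predicted states are within distance $\delta$ of the real ones, then $\|\Delta_Q\|\le\gamma K_V\delta$.

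Since $\|B_\beta Q\|\le\max(\|r\|,\|\hat r\|)+\gamma\|Q\|+\gamma\alpha\log|\mathcal A|$, the iterates are bounded, and $B_\beta$ has a fixed point $Q^*$ by Brouwer's theorem. A star marks quantities evaluated at $Q^*$.

## 4 Analysis of Schedule Memory

We first separate one backup into a discounted part and a feedback term.

**Lemma 4.1 (Single-iteration decomposition).** *Let $Q^*$ be a fixed point of $B_\beta$. Put $x=Q-Q^*$, $u=V_Q-V^*$ and $A=x-u=\alpha\log(\pi_Q/\pi^*)$. Then*
$$B_\beta Q-Q^*=\gamma P^*u+(w^*-w_Q)\Delta_Q=\gamma P_Qu+(w^*-w_Q)\Delta^*, \tag{2}$$
*and $\|w^*-w_Q\|\le k\|A\|/(4\alpha)$. If $k=1$, then entrywise*
$$w^*-w_Q=\xi A/\alpha\ \text{ with }\xi\in[0,\tfrac14],\qquad |w^*-w_Q|\le|\pi_Q/\pi^*-1|. \tag{3}$$

*Proof.* See Appendix A.1. ∎

**Theorem 4.1 (Schedules are forgotten).** *Let $\beta_t\to\beta\in[0,1]$, and suppose that the iterates (1) satisfy $\limsup_t\|\Delta_{Q_t}\|\le\varepsilon$. Assume one of the following:*

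*(a) $k=1$ and $\varepsilon\le\alpha\sqrt{1-\gamma}$;*

*(b) $k=1$, $\eta\le\frac12$ and $\varepsilon\le\alpha\big/\big(8\log_2\frac2{1-\gamma}\big)$;*

*(c) $\varepsilon<2\alpha(1-\gamma)/k$.*

*Then $B_\beta$ has a unique fixed point, and $Q_t$ converges to it.*

*Proof.* See Appendix A.2. ∎

**Remark.** The limit depends neither on the initialization nor on the rest of the schedule. The same proof allows the buffer and the model to change, provided that they converge and the limiting buffer has full support. One-step rollouts are special because $\nu_Q=\mu$, so the policy at a state affects the mixture only at that state.

We next compute exact local thresholds. Define the *coupling* of a fixed point as $\|K\|$, where
$$K=w^*(1-w^*)\Delta^*/\alpha .$$
The coupling is at most $\|\Delta^*\|/(4\alpha)$. If $k=1$ and the buffer is on-policy ($b=\pi^*$), it equals $\beta(1-\beta)\|\Delta^*\|/\alpha$.

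Let $\Gamma_\eta=\{\lambda\in\mathbb C:|1-\eta+\eta\lambda|=1\}$, and let $\theta_\kappa(\lambda)$ be the angle subtended at $\lambda$ by the segment $[-\kappa,\kappa]$. Set
$$\kappa^*=\begin{cases}\sup\big\{\kappa\in[0,1):\ |\lambda|\cos\frac{\theta_\kappa(\lambda)}2>\gamma\ \text{ for all }\lambda\in\Gamma_\eta\big\},&k=1,\\[4pt] \dfrac{1-\gamma}{2k-1-\gamma},&k\ge2.\end{cases}$$

**Theorem 4.2 (Exact local threshold).** *Fix $\gamma,\eta,k$ and a constant ratio $\beta\in(0,1)$.*

*(a) At every fixed point with coupling below $\kappa^*$, the Jacobian of (1) has spectral radius less than one.*

*(b) For every $\kappa>\kappa^*$, some two-action instance with deterministic $T$ and $\hat T$ has a fixed point with coupling at most $\kappa$ and spectral radius greater than one. For $k=1$, its buffer can be taken on-policy.*

*(c) Let $k=1$. If $\eta=1$, then $\kappa^*=\min\{1,\sqrt{1-\gamma^2}/\gamma\}$. If $\eta<1$, then as $\gamma\uparrow1$ the threshold decreases to the positive root of $\kappa=(1-\kappa^2)\sqrt{1-\eta}$.*

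*Proof.* See Appendix A.3. ∎

**Remark.** With one-step rollouts, any fixed amount of damping keeps the threshold bounded away from zero as the horizon grows. The limiting value is about $0.518$ at $\eta=\frac12$ and tends to $(\sqrt5-1)/2$ as $\eta\to0$. For $k\ge2$, damping does not change the threshold at all. Lai et al. [10] report that two-step rollouts already hurt on their PyBullet tasks. Our result separates $k=1$ from $k=2$ as well, although we have not tested whether it explains their observation.

Finally, the scales in Theorem 4.1 are necessary, up to the logarithm in (b).

**Theorem 4.3 (Failure above the thresholds).** *Fix a constant ratio $\beta\in(0,1)$ and put $c=\beta(1-\beta)\varepsilon/\alpha$. In each case below there is a deterministic two-action instance with the stated behavior.*

*(a) If $k=\eta=1$, $\gamma>1/\sqrt2$ and $c>\sqrt{1-\gamma^2}/\gamma$, then $\|\Delta_Q\|\le\varepsilon$ for all $Q$, and some fixed point attracts only a Lebesgue-null set of initializations. For $\beta=\frac12$, almost every trajectory has no limit.*

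*(b) If $k=1$ and $c>1$, then $\|\Delta_Q\|\le\varepsilon$ for all $Q$, and there are at least three fixed points.*

*(c) If $k\ge2$ and $c>\frac{4(1-\gamma)}{\gamma(k-1)}$, then there are two distinct fixed points, both with model error at most $\varepsilon$.*

*Proof.* See Appendix A.4. ∎

Taking $\beta=\frac12$ gives the last column of the table in Section 1. For $\gamma\le1/\sqrt2$, the first row follows from (b).

## 5 A Schedule-Independent Variant

Reweighting imaginary samples to the distribution $\mu b$ would restore a constant mixture, but it requires density ratios. For one-step rollouts there is a simpler remedy, a constant version of the penalty in MOPO [18]. Subtract $\varepsilon$ from every imaginary reward, which moves errors from $[-\varepsilon,\varepsilon]$ to $[-2\varepsilon,0]$.

**Proposition 5.1 (Pessimistic models).** *Let $k=1$ and $\beta_t\to\beta$. Suppose that a fixed point of $B_\beta$ satisfies $-2\varepsilon\le\Delta^*\le0$, and that $\eta\le2\alpha/(2\alpha+\varepsilon)$. Then $Q_t\to Q^*$ from every initialization. Under a constant schedule,*
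$$\|Q_t-Q^*\|\le\big(1-\eta(1-\gamma)\big)^t\|Q_0-Q^*\|.$$

*Proof.* See Appendix A.5. ∎

Here $\varepsilon$ may be arbitrarily large. The penalty generally changes the limit, and the proposition makes no claim about the return of that limit.

## 6 Examples

We use two exact examples to answer three questions. i) Can mixing be worse than either source alone? ii) Can the history of the schedule matter? iii) Which ratios are least stable? Both examples have one state, two actions, a uniform buffer and $k=\eta=\alpha=1$. Write $z=Q(1)-Q(2)$.

### 6.1 Lock-in

Let $r=(10,0)$ and $\hat r=r+20$. The model predicts the action gap exactly, and one update with $\beta\in\{0,1\}$ gives $z=10$. At MBPO's ratio $\beta=0.05$,
$$z_{t+1}=10+20\big(v(\pi_t(1))-v(\pi_t(2))\big),\qquad v(p)=\frac{38p}{1+38p}.$$
If $z_t\le-6$, then $v(\pi_t(1))<0.09$ and $v(\pi_t(2))\ge0.95$, so $z_{t+1}\le-7.2$. Starting from $z_0=-6$, the agent therefore plays the wrong action with probability above $0.997$ forever.

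On the other hand, $z_t\ge0$ implies $z_{t+1}\ge10$. Inserting a single update with $\beta\in\{0,1\}$ into the schedule thus corrects the policy permanently.

### 6.2 An Unstable Band of Ratios

Let $r=(0,0)$ and $\hat r=(\varepsilon,\varepsilon)$. The update of $z$ has slope $\beta(1-\beta)\varepsilon$ at the symmetric fixed point. For $\varepsilon>4$, this point is linearly unstable exactly when
$$|\beta-\tfrac12|<\sqrt{\tfrac14-\tfrac1\varepsilon}.$$
Ratios near $0$ and $1$ are stable, and a continuous increase from one end to the other must cross the band.

## 7 Conclusion

Mixing replayed data with on-policy rollouts lets the policy change its own training targets. We determined when this feedback makes the history of a real-ratio schedule matter. The answer depends sharply on whether rollouts have one step, and in that case on whether updates are damped. The local thresholds are exact. For $\gamma\ge\frac12$, the global thresholds in our table are tight up to constants, except for the logarithm in Theorem 4.1(b), whose necessity remains open. Sampling noise and function approximation are left for future work.

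## Appendix A: Proofs

Dividing rewards and values by $\alpha$, we assume $\alpha=1$ throughout.

### A.1 Proof of Lemma 4.1

The backup is affine in the weight $w$ and in the value $V$ separately. Changing $V$ first and then $w$ gives the first identity in (2). The opposite order gives the second.

For $\beta\in\{0,1\}$ the weight is constant, so let $0<\beta<1$. Then $1-w_Q$ is the logistic function of $\log\frac{(1-\beta)\nu_Q\pi_Q}{\beta\mu b}$, and that function has slope in $[0,\frac14]$. The mass $\nu_Q\pi_Q$ is a sum of path probabilities, each containing at most $k$ policy factors. Its logarithm therefore changes by at most $k\|A\|$, and by exactly $A$ when $k=1$.

Finally, for $k=1$ we have $w=1/(1+C\pi)$ with $C>0$ independent of $\pi$. Hence
$$|w^*-w_Q|=\frac{C|\pi_Q-\pi^*|}{(1+C\pi_Q)(1+C\pi^*)}\le\Big|\frac{\pi_Q}{\pi^*}-1\Big|.\qquad∎$$

### A.2 Proof of Theorem 4.1

**Reduction to two-sided orbits.** Let $Q^*$ be any fixed point of $B_\beta$, and take any convergent subsequence $(Q_{t_j})$. By boundedness and a diagonal argument, we may assume that $Q_{t_j+n}$ converges for every $n\in\mathbb Z$. Since $B_\beta Q$ is jointly continuous in $(\beta,Q)$, the limits form a bounded orbit, indexed by $\mathbb Z$, of (1) with constant ratio $\beta$. Along it, $\|\Delta\|\le\varepsilon$.

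It suffices to show that every such orbit is identically $Q^*$. This gives convergence, and also uniqueness because $Q^*$ was arbitrary.

Fix such an orbit and define $x_t,u_t,A_t$ as in Lemma 4.1. Put
$$e_t=(w^*-w_t)\Delta_t,\qquad p_i=\eta(1-\eta)^{i-1}\ \ (i\ge1),$$
and write $\bar g_t=\sum_{i\ge1}p_ig_{t-i}$ for any bounded sequence $g$. Unrolling (1) with (2) gives
$$x_t=u_t+A_t=\gamma P^*\bar u_t+f_t,\qquad f=\bar e. \tag{4}$$
For the rest of this proof, norms include the supremum over $t$. Note that $\|u\|\le\|x\|$ and $\|A\|\le2\|x\|$.

**Case (c).** Lemma 4.1 and (4) give $\|x\|\le(\gamma+\varepsilon k/2)\|x\|$, so $x=0$.

**Case (a).** Let $\kappa=\varepsilon/4\le\frac14$. By (3), $|e_t|\le\kappa|A_t|$ entrywise.

Adjoin an index $\infty$ with $\infty-i=\infty$, $\pi_\infty=\pi^*$ and $A_\infty=0$. Let $\tau_j$ be a sum of $j$ independent variables with law $(p_i)$. For $m\in\mathbb Z\cup\{\infty\}$, run the process
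$$s_0=s,\qquad a_j\sim\pi_{m-\tau_j}(\cdot|s_j),\qquad s_{j+1}\sim P^*(\cdot|s_j,a_j),$$
with a fresh increment $\tau_{j+1}-\tau_j$ at each step. Define
$$\langle g_n\rangle_{m,s}=\mathbb E\sum_{j\ge0}\gamma^jg_{n-\tau_j}(s_j,a_j),\qquad D=\sup_{m,n,s}\langle|A_n|\rangle_{m,s}<\infty,\qquad G=\kappa D.$$
The supremum covers all shifts of $n$, so $\langle|f_n|\rangle_{m,s}\le G$.

*First moments.* Telescoping (4) along the process gives, for all $m$ and $n$,
$$u_n(s)=\langle f_n-A_n\rangle_{m,s}. \tag{5}$$
At every state,
$$\mathbb E_{\pi_m}A_n=\mathrm{KL}(\pi_m\|\pi^*)-\mathrm{KL}(\pi_m\|\pi_n). \tag{6}$$
This is nonnegative for $m=n$ and nonpositive for $m=\infty$. These two choices in (5) give $\|u\|\le G$. Then (5) gives $|\langle A_n\rangle_{m,s}|\le2G$ for all $m,n,s$.

The discounted sums of the two divergences in (6) along the process are $\langle A_m\rangle_{m,s}\le2G$ and $\langle A_m\rangle_{m,s}-\langle A_n\rangle_{m,s}\le4G$. Both divergences are nonnegative, so
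$$\mathbb E\sum_j\gamma^j\Big|\mathbb E_{a\sim\pi_{m-\tau_j}(\cdot|s_j)}A_{n-\tau_j}(s_j,a)\Big|\le6G. \tag{7}$$
Also, (4) gives $\|x\|\le G+\kappa(\|x\|+G)$, and hence $\|x\|\le\frac53G$.

*Second moments.* By (4) and Jensen's inequality, $(x_t-f_t)^2\le\gamma P^*\overline{(u^2)}_t$. Combining this with $x^2\le(x-f)^2+2|x||f|$ and $x=u+A$,
$$A_t^2\le\gamma P^*\overline{(u^2)}_t-u_t^2+2\|x\||f_t|-2u_tA_t .$$
Sum this inequality along the process. The first two terms telescope to $-u_n(s)^2\le0$. Since $u_t$ does not depend on the action, (7) controls the last term. Thus
$$\langle A_n^2\rangle_{m,s}\le\tfrac{10}3G^2+12G^2=\tfrac{46}3\kappa^2D^2 .$$
By Cauchy–Schwarz and $\kappa^2\le(1-\gamma)/16$,
$$D^2\le\frac{46\kappa^2}{3(1-\gamma)}D^2\le\frac{46}{48}D^2 .$$
Hence $D=G=0$ and $x=0$.

**Case (b).** We may take $\varepsilon=1/(8L)$ with $L=\log_2\frac2{1-\gamma}\ge1$. Let $M=\|\bar u\|$ and fix a state. Put $y_t=\gamma P^*\bar u_t$, so that $|y_t|\le\gamma M$. Define
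$$u_t^\circ=\log\mathbb E_{\pi^*}e^{y_t},\qquad\pi_t^\circ=\pi^*e^{y_t-u_t^\circ},\qquad\delta_t=\tfrac12\|\pi^\circ_t-\pi^*\|_1,\qquad h_t=\mathbb E_{\pi^*}|e_t|.$$
We have $\pi_t^\circ\ge e^{-(\gamma M+u_t^\circ)}\pi^*$ and $\pi^*\ge e^{-(\gamma M-u_t^\circ)}\pi_t^\circ$. If one distribution dominates $e^{-d}$ times another, their total variation distance is at most $1-e^{-d}\le d$. Therefore
$$|u_t^\circ|\le\gamma M-\delta_t .$$

Since $|f_t|\le\varepsilon\le\frac18$,
$$\phi_t:=\mathbb E_{\pi_t^\circ}|f_t|\le\bar h_t+\delta_t/8 .$$
The policies $\pi^\vartheta\propto\pi_t^\circ e^{\vartheta f_t}$, $\vartheta\in[0,1]$, connect $\pi^\circ_t$ to $\pi_t$ and satisfy $\pi^\vartheta\le e^{1/4}\pi_t^\circ\le\frac43\pi_t^\circ$. The log-normalizer has derivative $\mathbb E_{\pi^\vartheta}f_t$, and the policy has derivative $\pi^\vartheta(f_t-\mathbb E_{\pi^\vartheta}f_t)$. Integrating over $\vartheta$,
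$$|u_t-u_t^\circ|\le\tfrac43\phi_t,\qquad\|\pi_t-\pi_t^\circ\|_1\le\tfrac83\phi_t .$$
By (3), $h_t\le\varepsilon\|\pi_t-\pi^*\|_1$. Consequently
$$h_t\le\varepsilon\big(\tfrac73\delta_t+\tfrac83\bar h_t\big),\qquad|u_t|\le\gamma M-\tfrac56\delta_t+\tfrac43\bar h_t .$$
Eliminating $\delta_t$ gives
$$|u_t|\le\gamma M+\tfrac{16}7\bar h_t-\tfrac5{14\varepsilon}h_t\le\gamma M+\tfrac{16}7(\bar h_t-Lh_t).$$

Now average once more in time. With $q=(1-\eta)/\eta\ge1$, the convolution of $p$ with itself has entries $p_i(i-1)/q$. Since $h\ge0$,
$$|\bar u_t|\le\gamma M+\tfrac{16}7\|e\|\sum_ip_i\Big(\frac{i-1}q-L\Big)_+ .$$
The sum is a geometric tail:
$$\sum_ip_i\Big(\frac{i-1}q-L\Big)_+\le\frac1q\sum_{n>\lfloor qL\rfloor}(1-\eta)^n=(1-\eta)^{\lfloor qL\rfloor}\le2(1+1/q)^{-qL}\le2^{1-L}=1-\gamma .$$
Finally, $\|e\|\le\frac\varepsilon2\|x\|\le\frac1{16}(M+\|e\|)$, so $\|e\|\le M/15$. Taking suprema,
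$$M\le\gamma M+\tfrac{16}{105}(1-\gamma)M .$$
Hence $M=0$, and then $e=0$ and $x=0$. ∎

### A.3 Proof of Theorem 4.2

Let $J$ be the Jacobian of $B_\beta$ at $Q^*$. For a complex perturbation $x$, now write $u(s)=\mathbb E_{\pi^*}x(s,\cdot)$ and $A=x-u$. Differentiation gives
$$Jx=\gamma P^*u+K(A+\ell). \tag{8}$$
Here $\ell(s)$ is the derivative of $\log\nu_Q(s)$. It equals the expected sum of $A$ over the earlier steps of a rollout, conditioned on the sampled state being $s$. Thus $\|\ell\|\le(k-1)\|A\|$.

The Jacobian of (1) is $(1-\eta)I+\eta J$. Its spectral radius is below one exactly when all eigenvalues of $J$ lie inside $\Gamma_\eta$. Every $\lambda\in\Gamma_\eta$ has $|\lambda|\ge1$. For $\kappa<1\le|\lambda|$, the argument of $(\lambda-\kappa)(\bar\lambda+\kappa)$ gives
$$\tan\theta_\kappa(\lambda)=\frac{2\kappa|\operatorname{Im}\lambda|}{|\lambda|^2-\kappa^2},\qquad\theta_\kappa(\lambda)<\frac\pi2. \tag{9}$$

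**Part (a).** Let $\|K\|\le\kappa<\kappa^*$, and suppose that $Jx=\lambda x$ with $|\lambda|\ge1$. Put $F=\gamma P^*u+K\ell$. At each state, $(\lambda-K_a)A_a=F_a-\lambda u$. Since $\mathbb E_{\pi^*}A=0$,
$$\lambda u=\frac{\sum_ac_aF_a}{\sum_ac_a},\qquad c_a=\frac{\pi^*_a}{\lambda-K_a}. \tag{10}$$
The numbers $c_a$ lie in a sector of opening $\theta=\theta_\kappa(\lambda)$, so $|\sum_ac_a|\ge\cos(\theta/2)\sum_a|c_a|>0$. With $\chi=1/\cos(\theta/2)$, we get $|\lambda|\|u\|\le\chi\|F\|$.

*The case $k=1$.* Here $\|F\|\le\gamma\|u\|$. If $\lambda\in\Gamma_\eta$, the definition of $\kappa^*$ forces $u=0$, and then $A=0$. So $J$ has no eigenvalue on $\Gamma_\eta$.

*The case $k\ge2$.* Here $\kappa\le\frac13$. Take $|\lambda|=1$, and put $t=|\operatorname{Re}\lambda|$ and $d=1-\kappa t$. Then $|\lambda-K_a|\ge d$, so $\|A\|\le(1+\chi)\|F\|/d$ and
$$\|F\|\le\Big(\gamma\chi+\frac{\kappa(k-1)(1+\chi)}d\Big)\|F\| . \tag{11}$$
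By (9),
$$\chi-1\le\tfrac12\tan^2\tfrac\theta2\le\tfrac18\tan^2\theta\le\frac{\kappa^2(1-t)}{(1-\kappa^2)^2}.$$
Since $d+\kappa\le1+\kappa$ and $\kappa^2\le\frac12$, it follows that $(\chi-1)(d+\kappa)\le2\kappa^2(1-t)/(1-\kappa)$. This rearranges to
$$\chi-1+\frac{\kappa(1+\chi)}d\le\frac{2\kappa}{1-\kappa}.$$
The factor in (11) is therefore at most $\gamma+2\kappa(k-1)/(1-\kappa)$, which is below one because $\kappa<\kappa^*$. Hence $F=0$ and $x=0$. So $J$ has no eigenvalue on the unit circle.

Both arguments remain valid when $K$ is multiplied by any number in $[0,1]$. At $K=0$ the spectral radius is at most $\gamma$. By continuity, all eigenvalues stay inside the respective circle, and hence inside $\Gamma_\eta$.

**Part (b).** Any positive policy $\pi$ and any array $K$ can be realized at a fixed point. Indeed, set $Q^*=\log\pi$, so that $V^*=0$, and choose
$$\Delta^*=\frac K{w^*(1-w^*)},\qquad r=Q^*-(1-w^*)\Delta^*,\qquad\hat r=r+\Delta^* .$$

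*The case $k=1$, $\kappa^*=1$.* Take one state, $b=\pi$ and $K\equiv\kappa>1$. Any nonzero $x$ with $u=0$ is an eigenvector with eigenvalue $\kappa$.

*The case $k=1$, $\kappa^*<1$.* We may assume $\kappa<1$. Choose $\kappa'\in(\kappa^*,\kappa)$. Some $\lambda\in\Gamma_\eta$ has $|\lambda|\cos(\theta_{\kappa'}(\lambda)/2)\le\gamma$. This $\lambda$ is not real, so the inequality is strict with $\kappa$ in place of $\kappa'$. Moving away from the center of $\Gamma_\eta$ along a ray, we reach a point $\lambda$ strictly outside $\Gamma_\eta$ with
$$|\lambda|\cos(\theta_\kappa(\lambda)/2)=\gamma .$$

Take states $\mathbb Z_n$ and actions $\pm$. Under both $T$ and $\hat T$, action $\pm$ maps $s$ to $s+m_\pm$. Let $\mu$ be uniform, $K_\pm=\pm\kappa$, and $b_\pm=\pi_\pm\propto|\lambda\mp\kappa|$. On perturbations proportional to $e^{2\pi \mathrm i s/n}$, the operator $J$ acts as a $2\times2$ matrix that depends continuously on $\omega_\pm=e^{2\pi\mathrm im_\pm/n}$. The computation leading to (10) shows that $\lambda$ is an eigenvalue of this matrix if
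$$\lambda=\gamma\,\frac{c_+\omega_++c_-\omega_-}{c_++c_-}.$$
Since $|c_+|=|c_-|$, each coefficient $c_\pm/(c_++c_-)$ has modulus $1/(2\cos(\theta/2))=|\lambda|/(2\gamma)$. So the equation holds for suitable unit numbers $\omega_\pm$. Approximating them by $n$-th roots of unity leaves an eigenvalue outside $\Gamma_\eta$.

*The case $k\ge2$.* Take states $(\sigma,i)$ with $\sigma=\pm1$ and $0\le i\le m$.

- Action $0$ is a self-loop under both $T$ and $\hat T$.
- Action $1$ leads to $(-\sigma,m)$ under $T$ and to $(\sigma,i+1)$ under $\hat T$, reading $m+1$ as $0$.

Let $b$ be uniform, $\pi(1|\cdot)=p$, and $\mu(\sigma,i)\propto(p/R)^i$. Set $K=-\kappa$ on action $0$ and $K=\kappa$ on action $1$. By symmetry, $J$ preserves perturbations of the form
$$x((\sigma,i),0)=\sigma y_i,\qquad x((\sigma,i),1)=\sigma(y_i-z_i).$$

Let $p\to0$ with $R$ fixed. A model path into $(\sigma,i)$ that uses action $1$ exactly $h$ times has weight $(R^h+o(1))\mu(\sigma,i)$ if $h\le i$, and weight $o(\mu(\sigma,i))$ otherwise. In particular $\nu/\mu$ stays bounded, so $w^*\to1$ on action $1$.

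Now let $R\to\infty$. Paths with $h=\min(i,k-1)$ dominate, so $\ell(\sigma,i)\to-\sigma l_i$, where $l_i=\sum_{j=1}^{\min(i,k-1)}z_{i-j}$. By (8), the restriction of $J$ tends to the nonnegative matrix $N$ given by
$$y_i'=\gamma y_i+\kappa l_i,\qquad z_i'=\gamma(y_i+y_m)+\kappa(z_i+2l_i).$$
For $i\ge k-1$, summing the coefficients of $y$-variables and of $z$-variables in these rows gives
$$N_0=\begin{pmatrix}\gamma&\kappa(k-1)\\2\gamma&\kappa(2k-1)\end{pmatrix},\qquad\det(I-N_0)=1-\gamma-\kappa(2k-1-\gamma)<0 .$$
Thus $N_0$ is a positive matrix with spectral radius above one, and $\gamma(N_0^n)_{12}>1$ for some $n$.

Take $m=n(k-1)$, and view $N$ as a weighted graph with edges from rows to columns. Each edge lowers the index by at most $k-1$. So the $n$-step paths from $y_m$ to $z$-variables have total weight $(N_0^n)_{12}$. Every $z_i$ has an edge of weight at least $\gamma$ to $y_m$. Hence $N^{n+1}$ has a diagonal entry above one, and the Perron eigenvalue of $N$ exceeds one.

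For large $R$ and then small $p$, the matrix $J$ has an eigenvalue with real part above one. It lies outside every $\Gamma_\eta$.

**Part (c).** For $\eta=1$, (9) is largest at $\lambda=\pm\mathrm i$, where $\cos(\theta/2)=(1+\kappa^2)^{-1/2}$. This gives the stated formula.

For $\eta<1$, write $\lambda=1+(e^{\mathrm i\varphi}-1)/\eta$. Then
$$|\lambda|^2-1=\frac{2(1-\eta)(1-\cos\varphi)}{\eta^2}\ge(1-\eta)(\operatorname{Im}\lambda)^2,\qquad\tan\frac\theta2\le\frac{\kappa|\operatorname{Im}\lambda|}{1-\kappa^2}.$$
In both inequalities, the ratio of the two sides tends to one as $\varphi\to0$. The condition $|\lambda|\cos(\theta/2)\ge1$ is equivalent to $\tan^2(\theta/2)\le|\lambda|^2-1$. It therefore holds on all of $\Gamma_\eta$ exactly when $\kappa\le(1-\kappa^2)\sqrt{1-\eta}$. Such $\kappa$ are admissible in the definition of $\kappa^*$ for every $\gamma<1$, and any larger $\kappa$ is inadmissible for $\gamma$ near one. ∎

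### A.4 Proof of Theorem 4.3

**Part (a).** Use the instance on $\mathbb Z_n$ above with $\kappa^*<\kappa<\min(1,c)$. Since $\hat T=T$, its model error is $\pm\kappa/(\beta(1-\beta))$ for every $Q$, which is at most $\varepsilon$ in modulus.

Split the space as $E^u\oplus E^{cs}$, according to whether the eigenvalues of $J$ have modulus above one. Choose adapted norms in which $J$ expands $E^u$ by a factor exceeding both $1$ and its norm on $E^{cs}$. In a small ball around $Q^*$, a difference $d$ of two orbits with $\|d^u\|\ge\|d^{cs}\|$ keeps this property and grows geometrically. The points whose orbits stay in the ball therefore lie in a Lipschitz graph over $E^{cs}$, which is a null set.

Every orbit converging to $Q^*$ eventually enters this set. The map $B_\beta$ is real analytic, so preimages of null sets are null as soon as its Jacobian is nonsingular at one table.

To find such a table, take a state-independent policy $\pi$. Formula (8) holds there with $K=w(1-w)\Delta$ evaluated at that table. A vector in the kernel satisfies
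$$\sum_\pm\frac{\pi_\pm}{K_\pm}\,u(s+m_\pm)=0\quad\text{for all }s,\qquad\Big|\frac{\pi_\pm}{K_\pm}\Big|\propto\frac{(\beta b_\pm+(1-\beta)\pi_\pm)^2}{b_\pm}.$$
Choose $\pi$ so that the two moduli differ. Taking maximum norms gives $u=0$, and then $A=0$. This proves the first claim.

For $\beta=\frac12$ we have $\|\Delta^*\|=4\kappa<4$. Let $Q$ be any fixed point. By (2) and (3),
$$u+(1-\xi\Delta^*)A=\gamma P_Qu,\qquad1-\xi\Delta^*>0 .$$
At each state some action has $A\ge0$ and some action has $A\le0$. Hence $\|u\|\le\gamma\|u\|$, and $Q=Q^*$. Any limit of the iteration is a fixed point, so almost every trajectory has no limit.

**Part (b).** Use the instance of Section 6.2. The update of $z$ is continuous, odd and bounded, with slope $c>1$ at zero. It therefore has at least three fixed points. Given such a $z$, the common level of $Q$ solves an affine equation with slope $\gamma$, so $z$ extends to a fixed point of $B_\beta$.

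**Part (c).** Take absorbing states $o$ and $g$ and a chain $s_1,\dots,s_{k-1}$, with $s_k:=g$.

- At $s_i$, action $0$ leads to $o$ under both $T$ and $\hat T$.
- At $s_i$, action $1$ leads to $g$ under $T$ and to $s_{i+1}$ under $\hat T$.

Let $b$ be uniform. Let $\pi(1|s_i)=p$, with $\pi$ uniform at $o$ and $g$. Up to normalization, set
$$\mu(o)=\mu(s_1)=1,\qquad\mu(s_i)=p^{i-1/2}\ \ (2\le i<k),\qquad\mu(g)=p^{k-1}/k .$$
Outside $g$, put $r=\hat r=\log\pi$. At $g$, both actions have real reward $r_g$ and model reward $r_g+\Delta_g$, to be chosen below.

Consider tables with $Q(g,\cdot)=y-\log2$, so that $V_Q(g)=y$. At $y=0$, the table $\log\pi$ solves the fixed-point equations outside $g$, with zero model error there. By (8), the backup of those entries has derivative of norm at most $\gamma$. The implicit function theorem gives a smooth solution $Q(y)$ of these equations for small $y$, with model error $O(y)$ outside $g$.

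Let $v(y)=1-w_{Q(y)}(g,\cdot)$, which does not depend on $r_g$ or $\Delta_g$. The remaining equation is
$$(1-\gamma)y=r_g+\log2+\Delta_g\,v(y). \tag{12}$$

We compute $v'(0)$ as $p\to0$. The imaginary mass at $(s_i,1)$ is $O(p^i)$, so $w(s_i,1)\to1$. Hence $\partial_y\log\pi_{Q(y)}(1|s_i)\to\gamma$ at $y=0$. Also $\nu(g)/\mu(g)\to2$. Asymptotically, half of this mass starts at $g$ and half traverses the whole chain. Therefore $\partial_y\log\nu(g)\to\gamma(k-1)/2$ and $w(g,\cdot)\to\beta/(2-\beta)$. It follows that
$$v'(0)\to\frac{\beta(1-\beta)\gamma(k-1)}{(2-\beta)^2}\ge\frac{\beta(1-\beta)\gamma(k-1)}4>\frac{1-\gamma}\varepsilon .$$

Fix a small $p$ and then a small $y_1\neq0$. Set
$$\Delta_g=\frac{(1-\gamma)y_1}{v(y_1)-v(0)}\in(0,\varepsilon),$$
and choose $r_g$ so that (12) holds at $y=0$. It then holds at $y_1$ as well. Both $Q(0)$ and $Q(y_1)$ are fixed points with model error at most $\varepsilon$. ∎

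### A.5 Proof of Proposition 5.1

Under a constant ratio, the second identity in (2) together with (3) gives
$$x_{t+1}=(1-\eta-\eta\zeta_t)x_t+\eta\zeta_tu_t+\eta\gamma P_{Q_t}u_t,\qquad\zeta_t=-\xi_t\Delta^*\in[0,\varepsilon/2].$$
All coefficients are nonnegative by the condition on $\eta$, and $\|u_t\|\le\|x_t\|$. Hence $\|x_{t+1}\|\le(1-\eta(1-\gamma))\|x_t\|$.

In particular, $Q^*$ is the only bounded two-sided orbit. The reduction in Appendix A.2 then gives convergence for every schedule $\beta_t\to\beta$. ∎
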